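\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Nc}{\overline{\mathcal N}}
\newcommand{\Cf}{C_{\rightarrow}}
\newcommand{\Cr}{C_{\leftarrow}}
\newcommand{\Df}{D_{\rightarrow}}
\newcommand{\Dr}{D_{\leftarrow}}

\begin{document}
\title{Uplink--Downlink Duality Fails in\\ Relay Networks with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ users who exchange private messages through one relay, using arbitrary nonlinear and adaptive codes. We show that reversing all links and messages can change the capacity region. To a directed graph we attach binary deterministic networks in which fixed background traffic fills the levels of the weaker users, and we study the common rate of the remaining messages. As the users are replicated, its capacity tends to the \emph{binary linear} index coding capacity of the graph. In the reversed network, given a strong enough uplink, it equals the \emph{unrestricted} index coding capacity of the reversed graph. Even with reciprocal gains, reversal can change this rate by a factor $K^{1-\epsilon}$. In reciprocal single-antenna Gaussian networks, it can change the corresponding degrees of freedom by an arbitrarily large factor.
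\end{abstract}

\section{Introduction}
The deterministic model of \cite{adt} replaces a wireless link by a number of noiseless signal levels. It has led to several exact results for users who communicate through a relay. In \cite{pairs}, the cut set bound was shown to be tight for any number of bidirectional pairs. The single sided genie bound and the detour schemes were introduced in \cite{mokhtar}. Three users with all pairwise messages were treated in \cite{ychannel}. Four users with reciprocal gains were treated in \cite{four}, which proposed the same tools for $K$ users. In \cite{source}, Zewail, Mohasseb, Nafie and El Gamal found the three-user region with non-reciprocal gains and relay private messages, and closed with a conjecture about general $K$.

These regions share a symmetry. The uplink inequalities of \cite{source} become its downlink inequalities when every link and every message is reversed. This resembles the duality of Gaussian multiple access and broadcast channels \cite{jvg}. In \cite{rpv}, it was proved that a linear deterministic network and its reverse have the same rate region \emph{under linear coding}. For wired networks, exact solvability need not survive reversal \cite{dz,riis}, and in \cite{sba} duality was found to fail for beamforming at a multi-antenna relay. These results do not decide whether the capacity region of the single-antenna relay network has the symmetry.

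In this work, we show that it does not, and we identify the reason. We attach relay networks to any index coding problem \cite{bbjk}. In one direction, a relay with a strong uplink can use the best index code. In the other direction the index code has to be formed by addition over the air. We prove that, with many users, no nonlinear or interactive scheme then does appreciably better than the best binary linear index code. Since linear schemes and the single sided genie bound are both invariant under reversal, neither can describe the capacity region for all $K$.

We use several ideas from elsewhere. The connection between linear index codes and alignment over the air is developed in \cite{jafar}. Gaps between linear and nonlinear index codes were obtained in \cite{ls,bkl} by changing the field, and our matrices are those of \cite{haemers,fw,alon}. The lower bounds in \cite{ls,bkl} that we would need apply only to linear codes, and our contribution is a converse for all codes. It uses entropy sumset inequalities \cite{tao} and the polynomial Freiman--Ruzsa theorem \cite{ggmt}.

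Section \ref{main} gives the model and the results. Section \ref{ach} describes the schemes, and Section \ref{ub} proves the upper bounds. Section \ref{sep} chooses the graphs that separate the two directions. Section \ref{ex} gives a numerical example, and Section \ref{con} concludes.

\section{The Main Result}\label{main}
The relay is node $0$ and the users are nodes $1,\dots,K$. Node $i$ has an independent uniform message of rate $R_{ij}$ for node $j$. In the \emph{deterministic network}, user $i$ places bits on the lowest $n_{i0}$ uplink levels, and the relay receives their sum modulo $2$ on each level. User $i$ receives the first $n_{0i}$ bits of the vector sent by the relay. All nodes are full duplex. Each transmission may be any function of the node's own messages and past receptions. The capacity region is the closure of the rates achievable with vanishing average error probability. Logarithms are binary.

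The \emph{Gaussian network} with the same gains, at integer scale $k$, is
\[
\mathsf Y_0=\sum_i2^{kn_{i0}}\mathsf X_i+\zeta_0,\qquad
\mathsf Y_i=2^{kn_{0i}}\mathsf X_0+\zeta_i ,
\]
with real inputs of unit average power and independent standard normal noises. A degrees of freedom (DoF) tuple is a limit, as $k\to\infty$, of achievable rate tuples divided by $k$.

To \emph{reverse} a network, we exchange $n_{i0}$ with $n_{0i}$ and $R_{ij}$ with $R_{ji}$, for all $i,j$.

\subsection{Index Codes}
Let $G$ be a loopless directed graph on a set $V$ of $n$ vertices, with nonempty out-neighborhoods $\Nb(v)$. Its complement $\overline G$ has out-neighborhoods $\Nc(v)=V\setminus(\Nb(v)\cup\{v\})$, and $G^{\mathsf T}$ is $G$ with its arcs reversed. An index code maps independent uniform $\ell$-bit messages $x_v$ to $N$ bits, from which each $x_v$ can be recovered with the help of $(x_u)_{u\in\Nb(v)}$.

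Let $\beta(G)$ be the infimum of the limiting ratios $N/\ell$ for codes with vanishing error probability. Let $\lambda(G)$ be the infimum of $N/\ell$ for zero-error codes of the form $\sum_vE_vx_v$, where the $E_v$ are binary $N\times\ell$ matrices. Then $1\le\beta(G)\le\lambda(G)\le n$. A $V\times V$ matrix $\Lambda$ \emph{fits} $G$ if $\Lambda_{vv}\ne0$ for all $v$ and $\Lambda_{vu}=0$ for all $u\in\Nc(v)$.

\subsection{The Networks}
Fix integers $m\ge1$ and $g\ge0$. Replace each vertex of $G$ by $m$ copies. Draw an arc from each copy of $v$ to every other copy of $v$, and to every copy of each $u\in\Nb(v)$. Call the result $G_m$, its vertex set $V_m$ and its out-neighborhoods $\Nb(s)$. Its number of arcs is $M\ge nm$.

The \emph{forward network} has a strong user $s$ and a weak user $\bar s$ for each $s\in V_m$, so $K=2nm$. The gains are
\[
\begin{array}{c|cc}
 &\text{uplink}&\text{downlink}\\ \hline
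\text{weak users}&M&M+g\\
\text{strong users}&M+1&M+1+g
\end{array}
\]
There are two kinds of messages.
\begin{itemize}
\item For each arc $(s,s')$, user $\bar s$ sends user $s'$ a \emph{background} message $y_{ss'}$ of rate $1$.
\item For each $s$, user $s$ sends user $\bar s$ a message $x_s$ of rate $R$.
\end{itemize}
All other rates, including those of the relay's private messages, are zero.

Let $\Cf$ be the largest $R$ for which this tuple is in the deterministic capacity region. Let $\Cr$ be the same quantity for the reversed network, where $x_s$ goes from $\bar s$ to $s$ and $y_{ss'}$ from $s'$ to $\bar s$. Define $\Df$ and $\Dr$ in the same way from Gaussian DoF tuples. When $g=0$ the gains are reciprocal, and reversal changes only the direction of the messages.

\begin{thm}\label{exact}
Let $G$ be as above.

(a) There is a constant $c$, depending only on $G$, such that for all $m\ge4$ and $g\ge0$,
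\[
\frac1{\lambda(G)}\le \Cf\le\frac1{\lambda(G)}+\frac{c}{\log m}.
\]

(b) For all $m$ and $g$ we have $\Cr\le1/\beta(G^{\mathsf T})$, with equality if $g\ge nm$.
\end{thm}

\begin{thm}\label{gap}
For every $\epsilon>0$ and infinitely many $K$, there is a $K$-user network of this form, with $m=1$ and $g=0$, such that
\[
\Cf\le K^{-1+\epsilon}\qquad\text{and}\qquad \Cr\ge K^{-\epsilon}.
\]
\end{thm}

\begin{thm}\label{gauss}
For every $\epsilon>0$, there is a Gaussian network of this form, with $g=0$, such that $\Dr>0$ and $\Df\le\epsilon\Dr$.
\end{thm}

The exponents in Theorem \ref{gap} are optimal for these networks, since always $\Cf\ge1/n$ and $\Cr\le1$. The ratios compare the rates of the messages $x_s$ at fixed background rates. They are not ratios of sum rates, which are dominated by the background traffic.

\section{Achievability}\label{ach}
Each scheme has a fixed number of uplink and downlink stages. They are pipelined over many message blocks, at a vanishing cost in rate.

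\subsection{The Forward Network}
Take a linear index code $(E_v)$ for $G$, and use blocks of length $N$. Each copy $s$ of $v$ sends $E_vx_s$ on uplink level $M+1$. Each arc $(s,s')$ has one of the other $M$ levels. On it, $\bar s$ sends $y_{ss'}$, and $s'$ sends $x_{s'}$ padded with zeros.

The top level carries the index code applied to the sums over the copies of each vertex. Hence $x_s$ is a linear function of the top level and of $(x_{s'})_{s'\in\Nb(s)}$. The relay evaluates this function with each $x_{s'}$ replaced by the first $\ell$ bits received on the level of $(s,s')$. The result $z_s$ equals $x_s$ plus a function of the messages of $\bar s$.

The $z_s$ have $nm\ell\le MN$ bits in total. The relay chooses a basis for these linear forms, and extends it to an invertible transformation of its $(M+1)N$ received bits. It broadcasts the result with that basis on the first $M$ levels. User $\bar s$ obtains $z_s$, and so $x_s$. User $s'$ obtains everything the relay received, and so each $y_{ss'}$. Thus $\Cf\ge1/\lambda(G)$ for all $m$ and $g$.

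\subsection{The Reversed Network with a Strong Uplink}
If $g\ge nm$, all messages fit on separate uplink levels, and the relay learns them. On the downlink level of the arc $(s,s')$ it sends $y_{ss'}$ plus the padded $x_s$. This gives $y_{ss'}$ to $\bar s$, and gives $x_s$ to $s'$. The strong users now have the side information described by $G_m^{\mathsf T}$. On level $M+1$, the relay sends an index code for $G^{\mathsf T}$ applied to the sums over the copies of each vertex. Thus $\Cr\ge1/\beta(G^{\mathsf T})$.

\subsection{The Reversed Network with Reciprocal Gains}
\begin{lemm}\label{rev}
Let $g=0$. If a matrix of rank at most $d$ over some prime field $\F_p$ fits $G$, then $\Cr\ge1/(2d)$ and $\Dr\ge1/(2d)$.
\end{lemm}
\begin{proof}
Repeating rows and columns gives a matrix $\Lambda$ of the same rank that fits $G_m$. Let the background messages have $N$ bits. Let each $x_s$ have $\ell=\lfloor RN\rfloor$ bits, where $R<1/(2d)$. We also regard $x_s$ as a vector over $\F_p$, which can be written with $\ell+O(1)$ bits. Put
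\[
c_{s'}=\sum_s\Lambda_{ss'}x_s .
\]
A set of at most $d$ of these vectors determines all of them.

In the first round, for each arc $(s,s')$, the relay receives the sum of $x_s$ and the first $\ell$ bits of $y_{ss'}$. It receives the rest of $y_{ss'}$ uncoded, and broadcasts all this on the first $M$ levels. Each $\bar s$ decodes its messages, and each $s'$ learns every $x_s$ with $s'\in\Nb(s)$.

In the second round, for each chosen vector $c_{s'}$, user $\bar s'$ sends $x_{s'}$. User $s'$ separately sends $\sum_{s\ne s'}\Lambda_{ss'}x_s$, which it now knows. The relay computes the chosen vectors and broadcasts them on level $M+1$. Every strong user $s'$ then finds $c_{s'}$ and solves for $x_{s'}$.

For large $N$, the uplink uses $MN+2d\ell+O(1)\le(M+1)N$ positions. At most $(M+d)\ell\le MN$ of them involve a weak user, and we put these on the lowest levels. Downlink level $M+1$ carries $d\ell+O(1)\le N$ bits. This proves the first claim.

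In the Gaussian network, one channel use replaces a block of length $N=k-\lceil3\sqrt k\rceil$. Write the uplink items as consecutive fields of a binary integer, with one guard bit per field and with the fields of the weak users least significant. Shift this integer up by $\lceil\sqrt k\rceil$ bits. Each user scales its input so that its contributions arrive in these fields. Pairwise sums are now taken modulo $2^\ell$.

The relay sends the number in $[0,1)$ whose binary digits are the $MN$ common bits, two zeros, and the $N$ bits for the strong users. For large $k$, all inputs have magnitude below $1$. Rounding recovers every item unless a noise sample exceeds $2^{\sqrt k-2}$ in magnitude. With high probability, such samples affect a fraction of the message symbols that tends to zero with $k$. An outer error-correcting code for each message removes these errors, at a rate loss of $o(k)$.
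\end{proof}

\section{Upper Bounds for Arbitrary Codes}\label{ub}
Write $x$ and $y$ for the tuples of all messages of each kind, and $x_J=(x_s)_{s\in J}$. Put $L=H(x_s)$.

\subsection{For the Reversed Network}
Let $\Omega$ be the $(M+1)N$ bits broadcast in $N$ uses. User $\bar s$ decodes the $y_{ss'}$ from $(x_s,\Omega)$. By Fano's inequality, $H(\Omega|x)\ge MN-o(N)$, so $I(x;\Omega)\le N+o(N)$. Since $s'$ decodes $x_{s'}$ from its own messages and $\Omega$, we also have
\[
H\big(x_{s'}\,\big|\,(x_s)_{s:\,s'\in\Nb(s)},\Omega\big)=o(N).
\]
Take many independent copies of $x$. Describe a jointly typical sequence of values of $\Omega$ by the covering lemma, and add a Slepian--Wolf bin index for each $s'$ \cite{egk}. This is an index code for $G_m^{\mathsf T}$ with $N+o(N)$ bits per copy. As $G^{\mathsf T}$ is an induced subgraph, $L\beta(G^{\mathsf T})\le N+o(N)$. This completes the proof of Theorem \ref{exact}(b).

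\subsection{The Transcript of the Forward Network}
Take a sequence of codes of length $N$ whose error probabilities vanish and whose rates approach the tuple defining $\Cf$ or $\Df$. Put $\tau=N$ in the deterministic case and $\tau=Nk$ in the Gaussian case. Then $H(y)=M\tau+o(\tau)$, and we must bound $L/\tau$.

We define a transcript $T=(\Xi_t,B_t)_{t\le N}$ that determines every received signal. It will satisfy
\begin{align}
&\Xi_t=\sum_{s\in V_m}f_{s,t}(x_s,T^{t-1}),\label{t1}\\
&\sum_tH(\Xi_t)\le\tau+o(\tau),\label{t2}\\
&\sum_t\mathbb E\,D\big(P_{B_t|x,y,T^{t-1}}\,\big\|\,\mu\big)\le M\tau+o(\tau),\label{t3}
\end{align}
for some functions $f_{s,t}$ and some distribution $\mu$.

In the deterministic case, $\Xi_t$ is the bit received on uplink level $M+1$, $B_t$ consists of the other $M$ bits, and $\mu$ is uniform.

In the Gaussian case, write at each time
\[
2^{kn_{i0}}\mathsf X_i=2^{kn_{i0}}\lfloor \mathsf X_i\rfloor+2^{Mk}f_i+e_i+\phi_i .
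\]
Here $0\le f_i<2^k$ and $0\le e_i<2^{Mk}$ are integers, $\phi_i\in[0,1)$, and $f_i=0$ for weak users. Let $\Xi_t=\sum_if_i$, and let
\[
B_t=\Big((\lfloor\mathsf X_i\rfloor)_i,\ \sum_ie_i,\ \sum_i\phi_i+\zeta_0,\ (\zeta_i)_{i\ge1}\Big).
\]
Let $\mu$ be a product distribution. It uses the law $2^{-|z|}/3$ for each $\lfloor\mathsf X_i\rfloor$, the uniform law on $\{0,\dots,K2^{Mk}-1\}$ for $\sum_ie_i$, and standard normal laws for the rest. The divergence at time $t$ is at most $Mk+\sum_i|\mathsf X_i|+O(K^2)$. The power constraint then gives (\ref{t3}). Since $\Xi_t$ takes at most $K2^k$ values, (\ref{t2}) also holds.

Let $\mathbb G$ be $\F_2^N$ or $\mathbb Z^N$, respectively. For $J\subseteq V_m$, define
\begin{align*}
\sigma_J&=\sum_{s\in J}\big(f_{s,t}(x_s,T^{t-1})\big)_{t\le N}\in\mathbb G,\\
\rho(J)&=|J|L-H(x_J|x_{J^c},T).
\end{align*}
By (\ref{t1}), $\sigma_J$ is a function of $(x_J,T)$ and also of $(x_{J^c},T)$.

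\begin{lemm}\label{rho}
The function $\rho$ is nonnegative and nondecreasing, and
\begin{align}
\rho(V_m)=I(x;T)&\le\tau+o(\tau),\label{r1}\\
H(\sigma_J|T)&\le\rho(J),\label{r2}\\
H(x_J|\sigma_J,T)&\le|J|L-\rho(J)+o(\tau).\label{r3}
\end{align}
If $J$ is disjoint from $\Nb(s)\cup\{s\}$, then
\begin{equation}\label{r4}
\rho(J\cup\{s\})-\rho(J)\ge L-o(\tau).
\end{equation}
\end{lemm}
\begin{proof}
Fano's inequality at the strong users gives $H(y_{ss'}|x_{s'},T)=o(\tau)$. Combining this with decoding at $\bar s$ gives $H(x_s|x_{\Nb(s)},T)=o(\tau)$. For $s\notin J$, the chain rule gives
\[
\rho(J\cup\{s\})-\rho(J)=L-H(x_s|x_{(J\cup\{s\})^c},T).
\]
This proves monotonicity and (\ref{r4}), and $\rho(\emptyset)=0$.

Next, $I(y;T|x)\ge M\tau-o(\tau)$. By (\ref{t2}) and (\ref{t3}), $I(x,y;T)\le(M+1)\tau+o(\tau)$. Subtracting gives (\ref{r1}). The two descriptions of $\sigma_J$ give $H(\sigma_J|T)\le I(x_J;x_{J^c}|T)\le\rho(J)$, which is (\ref{r2}).

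For (\ref{r3}), define a second law $Q$. Under $Q$ the messages are uniform, the $B_t$ are independent samples from $\mu$, and $\Xi_t$ is computed by (\ref{t1}). Then $y$ is independent of $(x,T)$ under $Q$. The chain rule for divergence and (\ref{t3}) give
\[
D(P_{xT}\|Q_{xT})=D(P_{xyT}\|Q_{xyT})-I(y;T|x)=o(\tau).
\]
Under $Q$ and given $T$, the tuple $x$ is uniform on the solutions of (\ref{t1}). If $\sigma_J$ is also given, these solutions form a product set in $(x_J,x_{J^c})$. Mutual information is the least divergence from a product law, so under $P$,
\[
I(x_J;x_{J^c}|\sigma_J,T)\le D(P_{xT}\|Q_{xT})=o(\tau).
\]
The left side equals $H(x_J|\sigma_J,T)-H(x_J|x_{J^c},T)$.
\end{proof}

\subsection{A Rank Bound for the Deterministic Network}
For linear codes, bounds of the following kind come from the rank argument of \cite{haemers}.

\begin{lemm}\label{rank}
Let $m=1$. If a matrix $\Phi$ of rank at most $d$ over $\F_2$ fits $\overline G$, then $\Cf\le(d+1)/n$ for every $g$.
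\end{lemm}
\begin{proof}
Let $J$ be the support of row $v$ of $\Phi$. Then $v\in J$, and $J'=J\setminus\{v\}$ is disjoint from $\Nb(v)$. We have
\[
H(x_{J'}|x_v,\sigma_J,T)\ge H(x_{J'}|x_{J'^c},T)=|J'|L-\rho(J').
\]
Subtracting this from (\ref{r3}) and using (\ref{r4}) gives
\[
H(x_v|\sigma_J,T)\le L-\rho(J)+\rho(J')+o(\tau)=o(\tau).
\]
Addition in $\mathbb G$ is modulo $2$, so the sums $\sigma_J$ for a basis of the rows determine the sums for all rows. By (\ref{r2}),
\[
nL-\rho(V_m)=H(x|T)\le d\rho(V_m)+o(\tau).
\]
Now apply (\ref{r1}).
\end{proof}

\subsection{From Arbitrary Codes to Linear Codes}
From now on $m\ge4$. We write $a\lesssim b$ for $a\le b+c\tau/\log m+o(\tau)$, and $a\approx b$ when this holds in both directions. The constant $c$ depends only on $G$, and in Lemma \ref{torsion} also on the matrix $\Gamma$.

The next lemma replaces the dependent signals of an adaptive code by independent variables. Adding an independent copy to one of them barely increases its entropy.

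\begin{lemm}\label{indep}
In either model, there are a function $\Theta$ of $(x,T)$ and finitely supported $\mathbb G$-valued variables $(A_v)_{v\in V}$, independent given $\Theta$, with the following properties. Let $A_v^*$ be a conditionally independent copy of $A_v$, and let $P_{\mathcal I}=\sum_{v\in\mathcal I}A_v$ for $\mathcal I\subseteq V$. Then for every $v$,
\begin{align}
H(A_v+A_v^*|\Theta)&\approx H(A_v|\Theta),\label{a1}\\
H(P_V|\Theta)&\lesssim\tau,\label{a2}\\
H(A_v+P_{\Nc(v)}|\Theta)-H(P_{\Nc(v)}|\Theta)&\gtrsim L.\label{a3}
\end{align}
\end{lemm}
\begin{proof}
This is proved in the Appendix.
\end{proof}

We need two more facts. First, let $X$ and $A$ be independent variables in an abelian group, and let $\pi$ be a homomorphism. Then
\begin{equation}\label{transfer}
|H(\pi X)-H(\pi A)|\le2H(X+A)-H(X)-H(A).
\end{equation}
Indeed, $H(\pi X+\pi A)-H(\pi X)=I(\pi A;\pi X+\pi A)$ lies between $0$ and $I(A;X+A)=H(X+A)-H(X)$. The same holds with $X$ and $A$ exchanged.

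The second fact is the entropy form of the polynomial Freiman--Ruzsa theorem \cite[Thm.~1.8]{ggmt}, applied to two variables with the same law. If $A$ and $A^*$ are independent and identically distributed in $\F_2^N$, then there is a subspace $\mathcal H$ such that
\begin{multline}\label{pfr}
2H(A+U)-H(A)-H(U)\\ \le11\,\big(H(A+A^*)-H(A)\big),
\end{multline}
where $U$ is uniform on $\mathcal H$ and independent of $A$.

\begin{proof}[Proof of the upper bound in Theorem \ref{exact}(a)]
For each value $\theta$ of $\Theta$, apply (\ref{pfr}) to the conditional law of each $A_v$. This gives subspaces $\mathcal H_v(\theta)$ and independent uniform variables $U_v$ on them. Apply (\ref{transfer}) to the tuples $(A_v)$ and $(U_v)$, with $\pi$ the sum over $\mathcal I$. Averaging over $\theta$ and using (\ref{a1}) gives
\[
\mathbb E\,\dim\sum_{v\in\mathcal I}\mathcal H_v(\Theta)\approx H(P_{\mathcal I}|\Theta)\qquad(\mathcal I\subseteq V).
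\]

The variable $\Theta$ has finitely many values. Their probabilities are rational, with some common denominator $\nu$. Let $\mathcal H_v$ be the external direct sum that contains $\nu\Pr(\Theta=\theta)$ copies of $\mathcal H_v(\theta)$ for each $\theta$. By (\ref{a2}) and (\ref{a3}), the integers
\begin{align*}
N'&=\dim\sum_v\mathcal H_v,\\
\ell'&=\min_v\Big[\dim\mathcal H_v-\dim\Big(\mathcal H_v\cap\sum_{u\in\Nc(v)}\mathcal H_u\Big)\Big]
\end{align*}
satisfy $N'/\nu\lesssim\tau$ and $\ell'/\nu\gtrsim L$.

Let $E_v$ embed $\F_2^{\ell'}$ in $\mathcal H_v$, with image meeting $\sum_{u\in\Nc(v)}\mathcal H_u$ only in zero. Then $\sum_vE_vx_v$ is a linear index code for $G$ of length $N'$. Hence $\ell'\le N'/\lambda(G)$, and so $L\lesssim\tau/\lambda(G)$.
\end{proof}

\subsection{A Rank Bound for the Gaussian Network}
\begin{lemm}\label{torsion}
If an integer matrix $\Gamma$ of rank at most $d$ over $\mathbb Q$ fits $\overline G$, then $\Df\le d/n+c/\log m$, where $c$ depends only on $G$ and $\Gamma$.
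\end{lemm}
\begin{proof}
Use Lemma \ref{indep} with $\mathbb G=\mathbb Z^N$. All entropies and all independence statements below are conditional on $\Theta$.

For independent $Y$ and $P$, put $\Delta(Y;P)=H(Y+P)-H(P)=I(Y;Y+P)$. For mutually independent variables, data processing gives
\begin{equation}\label{kv}
\begin{aligned}
\Delta(Y;P+P')&\le\Delta(Y;P),\\
\Delta(Y+Y';P)&\le\Delta(Y;P)+\Delta(Y';P).
\end{aligned}
\end{equation}

Now let $Y$ and $Y'$ be arbitrarily dependent. Let $A$ and $A^*$ be independent copies of one variable, independent of $(Y,Y')$, and put $\delta=\Delta(A^*;A)$. The pair $(Y+A+A^*,\,Y'+A^*)$ determines $Y-Y'+A$. Given the latter, the pair still has entropy at least $H(A^*)$. Thus
\[
H(Y-Y'+A)+H(A)\le H(Y+A+A^*)+H(Y'+A^*),
\]
which is Ruzsa's triangle inequality. With (\ref{kv}), it gives
\[
\Delta(Y-Y';A)\le\Delta(Y;A)+\Delta(Y';A)+\delta .
\]
Apply this repeatedly to multiples of a third copy $\tilde A$. We get $\Delta(-\tilde A;A)\le2\delta$, and then $\Delta(j\tilde A;A)\le3|j|\delta$ for every integer $j$. By (\ref{a1}) and (\ref{kv}), it follows that for bounded integers $j_u$,
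\begin{equation}\label{dil}
\Delta\Big(\sum_{u\in\mathcal I}j_uA_u;\ P^*_{\mathcal I}\Big)\approx0,
\end{equation}
where $P^*_{\mathcal I}$ is an independent copy of $P_{\mathcal I}$.

Put $Z_v=\sum_u\Gamma_{vu}A_u$. By (\ref{dil}) and (\ref{a2}), $H(Z_v)\le H(Z_v+P_V^*)\lesssim\tau$. Since $\mathbb Z^N$ is torsion free, the $Z_v$ for a rational basis of the rows determine the whole tuple $Z$. Hence $H(Z)\lesssim d\tau$.

Write $Z_v=\gamma A_v+Y$, where $\gamma\ne0$ and $Y$ is a combination of the $A_u$ with $u\in\Nc(v)$. Let $P$ and $P'$ be further independent copies of $P_{\Nc(v)}$. Then
\begin{align*}
I(A_v;Z_v)&=\Delta(\gamma A_v;Y)\ \ge\ \Delta(\gamma A_v;Y+\gamma P'+P)\\
&\ge H(\gamma A_v+\gamma P')-H(Y+\gamma P'+P)\\
&\gtrsim H(A_v+P')-H(P)\ \gtrsim\ L .
\end{align*}
The last line uses the injectivity of multiplication by $\gamma$, then (\ref{kv}) and (\ref{dil}), and finally (\ref{a3}). As the $A_v$ are independent,
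\[
nL\lesssim\sum_vI(A_v;Z)\le H(Z)\lesssim d\tau.\qedhere
\]
\end{proof}

\section{Networks That Cannot Be Reversed}\label{sep}
We use the construction of Frankl and Wilson \cite{fw}, in the matrix form familiar from \cite{alon,ls}. Let $q\ge2$ be a power of $2$. Let $V$ consist of the subsets of $\{1,\dots,w\}$ of size $q^2-1$. Join $u$ and $v$ in $G$ when $|u\cap v|\not\equiv-1\pmod q$. For large $w$, every vertex has neighbors in both $G$ and $\overline G$. Define
\begin{align*}
\Phi_{vu}&=\binom{|u\cap v|}{q-1}\bmod2,\\
\Gamma_{vu}&=\prod_{j=1}^{q-1}\big(|u\cap v|-jq+1\big).
\end{align*}
By Lucas' theorem, $\Phi_{vu}=1$ exactly when $|u\cap v|\equiv-1\pmod q$. So $\Phi$ fits $\overline G$. For distinct nonadjacent $u$ and $v$, one factor of $\Gamma_{vu}$ vanishes, whereas $\Gamma_{vv}\ne0$. So $\Gamma$ fits $G$.

The number $\binom{|u\cap v|}{i}$ counts the common subsets of size $i$. The matrix with these entries therefore has rank at most $\binom wi$ over every field. Hence $\Phi$ over $\F_2$ and $\Gamma$ over $\mathbb Q$ both have rank at most $d=\sum_{i<q}\binom wi$. For fixed $q$ we have $n=\Theta(w^{q^2-1})$, so $d=O(n^{1/(q+1)})$.

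\begin{proof}[Proof of Theorem \ref{gap}]
Use $G$ with $m=1$ and $g=0$, so that $K=2n$. Lemma \ref{rank} gives $\Cf\le(d+1)/n$. Reduce $\Gamma$ modulo a prime that does not divide its diagonal entry. This does not increase the rank, so Lemma \ref{rev} gives $\Cr\ge1/(2d)$. Choose $q$ with $1/(q+1)<\epsilon$, and let $w$ grow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Take $q=2$, so that $n=\binom w3$ and $d=w+1$. Use the graph $\overline G$ with $g=0$. Lemma \ref{rev} applied to $\Phi$ gives $\Dr\ge1/(2d)$ for every $m$. Lemma \ref{torsion} applied to $\Gamma$ gives $\Df\le2d/n$ for large $m$. The ratio $\Df/\Dr$ is then at most $4d^2/n$, which tends to zero as $w$ grows.
\end{proof}

\section{Numerical Example}\label{ex}
We use the root system $E_7$, whose graph also appears in \cite{leung}. Let $V$ consist of the following $63$ vectors in $\mathbb R^8$, taken up to sign:
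\begin{itemize}
\item the $28$ vectors $e_i-e_j$;
\item the $35$ vectors with four entries $\frac12$ and four entries $-\frac12$.
\end{itemize}
Join two distinct vectors when they are not orthogonal. Each has $32$ neighbors, so $M=2016$ for $m=1$. With $g=63$ there are $K=126$ users. The forward uplink gains are $2016$ and $2017$, and the downlink gains are $2079$ and $2080$.

The Gram matrix $\Gamma$ has rank $7$, diagonal entries $2$, and other entries $0,\pm1$. Modulo $3$ it fits $G=G^{\mathsf T}$, and broadcasting a basis of its rows gives $\beta(G)\le7$. The system $E_7$ contains seven mutually orthogonal roots, so $\beta(G)=7$.

Label the first kind of vector by $\{i,j\}$, and the second by the set of its positive coordinates. Then $\Gamma_{vu}$ is congruent modulo $2$ to the size of the intersection of the labels. On the seven-dimensional space of even sets, this bilinear form has the full set in its radical, so its rank is at most $6$. Thus the matrix with entries $1+\Gamma_{vu}\bmod2$ fits $\overline G$ and has rank at most $7$. Lemma \ref{rank} and Theorem \ref{exact}(b) give
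\[
\Cf\le\frac8{63}<\frac17=\Cr .
\]

\section{Conclusions}\label{con}
The symmetry between uplink and downlink seen in small relay networks does not extend to many users, in either the deterministic or the Gaussian model. In the deterministic networks studied here, the uplink is asymptotically limited to binary linear index codes, while the downlink can carry any index code. A description of the $K$-user capacity region must therefore treat the two directions differently, and must account for both index coding problems.

We have not determined the whole region, and we do not settle the conjecture of \cite{source} on relay private messages. The Gaussian examples need a very large number of users. We leave open the smallest $K$ at which duality fails in either model.

\section*{Appendix}
We prove Lemma \ref{indep} in three steps.

\subsubsection*{1) Choosing blocks of users}
Let $r=\lfloor\frac12\log m\rfloor$, so that $r2^r\le m$. Order the copies of each vertex uniformly at random, and choose $j$ uniformly in $\{0,\dots,r-1\}$. Let $J_v$ be the first $2^j$ copies of $v$, and let $J_v'$ be the next $2^j$. Let $J_*$ be the union of all these blocks.

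Write $\varphi_v(j)$ for the mean of $\rho$ on the first $2^j$ copies of $v$. Given $j$, the nonnegative quantity
\[
\eta_v=2\rho(J_v\cup J_v')-\rho(J_v)-\rho(J_v')
\]
has mean $2(\varphi_v(j+1)-\varphi_v(j))$. These differences telescope, so $\mathbb E\eta_v\le2\rho(V_m)/r$.

Each ordering contains $r$ disjoint segments of length $2^r$. Taking the $i$th segment for every vertex gives $r$ disjoint, identically distributed sets, the first of which contains $J_*$. The messages are independent, so $I(x_J;T)$ is superadditive over disjoint sets $J$. Hence $\mathbb E\,I(x_{J_*};T)\le\rho(V_m)/r$. By (\ref{r1}), we can fix the blocks so that
\begin{equation}\label{blocks}
\sum_v\eta_v+I(x_{J_*};T)\approx0 .
\end{equation}

For $J\subseteq J_*$, we have $H(\sigma_J|T)=H(x_J|T)-H(x_J|\sigma_J,T)$. By (\ref{r2}), (\ref{r3}) and (\ref{blocks}),
\begin{equation}\label{prof}
H(\sigma_J|T)\approx\rho(J).
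\end{equation}
Put $X_v=\sigma_{J_v}$, $X_v'=\sigma_{J_v'}$, $S_v=X_v+X_v'$ and $h_v=\rho(J_v)$. Given $T$, each of $X_v$, $X_v'$ and $S_v$ has entropy $\approx h_v$.

The total correlation of a family of variables is the sum of their entropies minus their joint entropy. Given $T$, the total correlation of the $2n$ message blocks is at most $I(x_{J_*};T)$. By data processing, the same bound holds for the $2n$ variables $X_v,X_v'$. In particular $I(X_v;X_v'|T)\approx0$. For the tuples $X$, $X'$ and $S$, we get
\[
H(X|S,T)=H(X,X'|T)-H(S|T)\gtrsim\sum_vh_v\ge H(X|T).
\]
With $\Theta=(S,T)$, it follows that
\begin{equation}\label{near}
I(X;S|T)\approx0,\qquad H(X|\Theta)\approx\sum_vh_v .
\end{equation}

\subsubsection*{2) Constructing independent variables}
Given $\Theta$, draw the $A_v$ independently of one another and of $X$. Let $A_v$ have the conditional law of $X_v$ given $(S_v,T)$. By (\ref{near}),
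\[
H(A_v|\Theta)=H(X_v|S_v,T)\approx h_v .
\]

We now use the entropy Balog--Szemer\'edi--Gowers argument of \cite{tao,ggmt}. In this paragraph, condition on $T$ and omit the index $v$. Let $(X_1,X_1')$ and $(X_2,X_2')$ be copies of $(X,X')$ that are independent given their common sum $S$. Put
\[
W=X_1+X_2-S=X_1-X_2'=X_2-X_1' .
\]
Submodularity gives
\[
H(W)+H(W,X_1,X_1')\le H(W,X_1)+H(W,X_1').
\]
The second term on the left equals $2H(X,X')-H(S)$. Each term on the right is at most $H(X)+H(X')$. Therefore
\[
H(X_1+X_2|S)\le H(W)\le H(S)+2I(X;X').
\]

Restoring $T$ and $v$, the left side equals both $H(A_v+A_v^*|\Theta)$ and $H(X_v+A_v|S_v,T)$. The right side is $\approx h_v$. This proves (\ref{a1}), and it shows that $H(X_v+A_v|\Theta)\lesssim h_v$.

\subsubsection*{3) Comparing the sums}
Given $\Theta$, the tuples $X$ and $A$ are independent. Each has entropy $\approx\sum_vh_v$, and their sum has entropy $\lesssim\sum_vh_v$. For $\mathcal I\subseteq V$, put $J_{\mathcal I}=\bigcup_{v\in\mathcal I}J_v$. Then (\ref{transfer}), (\ref{near}) and (\ref{prof}) give, in turn,
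\[
H(P_{\mathcal I}|\Theta)\approx H(\sigma_{J_{\mathcal I}}|\Theta)\approx H(\sigma_{J_{\mathcal I}}|T)\approx\rho(J_{\mathcal I}).
\]
Now (\ref{a2}) follows from (\ref{r1}). For any $s\in J_v$, the set $J_{\Nc(v)}$ is disjoint from $\Nb(s)\cup\{s\}$. So (\ref{a3}) follows from (\ref{r4}) and the monotonicity of $\rho$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{adt} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{pairs} A.~S. Avestimehr, M.~A. Khajehnejad, A.~Sezgin, and B.~Hassibi, ``Capacity region of the deterministic multi-pair bi-directional relay network,'' in \emph{Proc. IEEE ITW}, 2009.
\bibitem{mokhtar} M.~Mokhtar, Y.~Mohasseb, M.~Nafie, and H.~El Gamal, ``On the deterministic multicast capacity of bidirectional relay networks,'' in \emph{Proc. IEEE ITW}, 2010.
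\bibitem{ychannel} A.~Chaaban and A.~Sezgin, ``The capacity region of the linear shift deterministic Y-channel,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{four} A.~A. Zewail, M.~Nafie, Y.~Mohasseb, and H.~El Gamal, ``The deterministic multicast capacity of 4-node relay networks,'' arXiv:1304.4464, 2013.
\bibitem{source} A.~A. Zewail, Y.~Mohasseb, M.~Nafie, and H.~El Gamal, ``The deterministic capacity of relay networks with relay private messages,'' arXiv:1308.1761, 2013.
\bibitem{jvg} N.~Jindal, S.~Vishwanath, and A.~Goldsmith, ``On the duality of Gaussian multiple-access and broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~5, 2004.
\bibitem{rpv} A.~Raja, V.~M. Prabhakaran, and P.~Viswanath, ``Reciprocity in linear deterministic networks under linear coding,'' arXiv:0907.1432, 2009.
\bibitem{dz} R.~Dougherty and K.~Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~11, 2006.
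\bibitem{riis} S.~Riis, ``Reversible and irreversible information networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.
\bibitem{sba} A.~Sezgin, H.~Boche, and A.~S. Avestimehr, ``Bidirectional multi-pair network with a MIMO relay: Beamforming strategies and lack of duality,'' arXiv:1008.2857, 2010.
\bibitem{bbjk} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{jafar} S.~A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.
\bibitem{ls} E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.
\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
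\bibitem{haemers} W.~Haemers, ``An upper bound for the Shannon capacity of a graph,'' \emph{Colloq. Math. Soc. J\'anos Bolyai}, vol.~25, 1978.
\bibitem{fw} P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.
\bibitem{alon} N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, no.~3, 1998.
\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010.
\bibitem{ggmt} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, no.~2, 2025; arXiv:2311.05762.
\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{leung} D.~Leung, L.~Man\v{c}inska, W.~Matthews, M.~Ozols, and A.~Roy, ``Entanglement can increase asymptotic rates of zero-error classical communication over classical channels,'' \emph{Commun. Math. Phys.}, vol.~311, 2012.
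\end{thebibliography}
\end{document}
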